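\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{An elementary derivation of the optimal control for a SIR model
with limited budget and hospital capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the minimisation of the final size of a
susceptible-infected-recovered (SIR) epidemic by lowering the reproduction
number during a finite period, with a budget on the total reduction and a cap on
the infected fraction during that period. We assume that the strictest
quarantine has reproduction number below one, that the initial prevalence is
below the cap, and that the constraints can be met. Balderrama, Prieto,
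S\'anchez de la Vega and Vazquez showed that the optimal control is unique and
has at most four phases (no action, prevalence held at the cap, strict
quarantine, release), and they determined the switching times. We give a short,
self-contained proof of their theorem that does not use the maximum principle.
After a change of coordinates, it reduces to a pointwise comparison of two
integrands and the monotonicity of one explicit function. The argument also
solves the problem without the cap, needs no hypothesis on contact or exit
points, and comes with an exact criterion for feasibility.
\end{abstract}

\section{Introduction}

When no vaccine is at hand, an epidemic can be slowed by restricting contacts.
Such restrictions are costly and cannot be kept for long, and meanwhile
hospitals can treat only so many patients at once. The SIR model of Kermack and
McKendrick \cite{KM} is the simplest setting in which to ask how a limited amount
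of quarantine should be spent so that as few people as possible are ever
infected.

Several versions of this question have been answered. For a prescribed
intervention period, Ketcheson \cite{Ketcheson} treated total lockdowns and
Bliman et al.\ \cite{BDPV} partial ones. Balderrama et al.\ \cite{B22} then added
an $L^1$ budget on the control. Without a prescribed period, the optimality of a
single lockdown was obtained under duration constraints by Feng, Iyer and Li
\cite{FIL} and by Bliman and Duprez \cite{BD}, and under an $L^1$ budget by
Britton and Leskel\"a \cite{BL}. A phase of constant prevalence appears when one
minimises the cost under a cap on the infected, as in Miclo, Spiro and Weibull
\cite{MSW} and Avram, Freddi and Goreac \cite{AFG}. It also appears when one
minimises the peak, as in Morris et al.\ \cite{Morris} and Molina and Rapaport
\cite{MR}.

The final size problem with a prescribed period, a budget and a cap was solved by
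Balderrama, Prieto, S\'anchez de la Vega and Vazquez \cite[Theorem IV.1]{B24}, and
we know of no other proof of their theorem. They start from the solution without
the cap, taken from \cite{B22}. They find the order of the phases from the maximum
principle with state constraints, which involves junction conditions, normality
and the phase portrait of the adjoint system. They then locate the switching
times by differentiating the flow with respect to them and proving several
monotonicity lemmas.

In this article we verify the optimal control directly. We use two coordinates,
which count the recoveries that occur outside and under quarantine. The
objective is to maximise the second one. A pointwise comparison bounds from below
the time that any control spends outside and under quarantine, in terms of a
single parameter (Lemma~\ref{le:compare}). For a given value of the objective, a
weighted sum of the two bounds first decreases and then increases with that
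parameter (Lemma~\ref{le:monotone}). Hence a switching time that satisfies a
scalar condition gives the unique optimal control, and the intermediate value
theorem provides such a time. Under assumptions \eqref{eq:hyp} below, and
whenever an admissible control exists, this proves the theorem of \cite{B24}
together with the result of \cite{B22} on which it relied. Beyond basic analysis,
we quote only the classical limit of the uncontrolled SIR model.

Some of the ingredients are known. Using recoveries in place of time goes back to
\cite{KM}. The integral form of the objective is in the proof of
\cite[Theorem 3]{Ketcheson}. The closest antecedent of Lemma~\ref{le:compare} is
\cite[Lemma 4]{Ketcheson}, which compares bang-bang controls with total lockdowns
by noting that each kind of arc is covered faster at higher prevalence. Related
comparisons are made with Green's theorem in \cite{MR}, and Evain and Loeb
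\cite{EL} show by geometric arguments that an optimal lockdown of fixed intensity
and length is placed around the herd immunity threshold.
Lemma~\ref{le:feasible} is a finite horizon counterpart of the minimal cost
results of \cite{MSW,AFG}, and the weighted sum is the usual Lagrangian
sufficiency argument. What we add is a form of the comparison that covers all
measurable controls and absorbs the cap, and the monotonicity lemma that handles
all the cases of the theorem at once.

Section~\ref{se:problem} sets up the problem, the coordinates and the candidate
controls. Section~\ref{se:sufficient} proves the sufficient condition. In
Section~\ref{se:character} we deduce the main result, Theorem~\ref{te:main}, and
Section~\ref{se:summary} contains a summary. The Supplement holds the derivative
computation behind Lemma~\ref{le:monotone}.

\section{Problem statement and preliminaries}\label{se:problem}

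Throughout the paper the data satisfy
\begin{equation}\label{eq:hyp}
\begin{gathered}
\gamma>0,\qquad 0\le\sigma_s<\sigma_f,\qquad \sigma_s<1,\qquad 0<\tau<T,\\
x_0>0,\qquad 0<y_0<K,\qquad x_0+y_0\le1.
\end{gathered}
\end{equation}
A \textbf{control} is a measurable function $\sigma:[0,T]\to[\sigma_s,\sigma_f]$,
extended by $\sigma_f$ after $T$. Controls that agree almost everywhere are
identified. The susceptible and infected fractions solve
\begin{equation}\label{eq:SIR}
x'=-\gamma\sigma xy,\qquad y'=\gamma y(\sigma x-1),\qquad (x(0),y(0))=(x_0,y_0).
\end{equation}
They stay positive, $x+y\le1$, and $x$ is non-increasing. Since $\sigma_sx<1$, $y$
decreases strictly while $\sigma=\sigma_s$. A control is \textbf{admissible} if
\begin{equation}\label{eq:constraints}
\int_0^T\sigma\,dt\ge\sigma_s\tau+\sigma_f(T-\tau)
\qquad\text{and}\qquad y\le K\ \text{ on }[0,T].
\end{equation}
The problem is to maximise $x_\infty=\lim_{t\to\infty}x(t)$ over the admissible
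controls. We have left out $\tau=0$, where the budget allows only
$\sigma\equiv\sigma_f$. Because $y<1$, the \textbf{unconstrained problem}, in which
the cap is dropped and the budget is kept, is the case $K=1$. We shall use the
classical fact that, the reproduction number being $\sigma_f$ after $T$, we have
$y(t)\to0$ and $0<x_\infty\le1/\sigma_f$ \cite[Theorem 2.1]{Hethcote}.

\medskip\noindent\textbf{Coordinates.}
Write $\sigma=(1-u)\sigma_f+u\sigma_s$ with $u\in[0,1]$. The budget in
\eqref{eq:constraints} becomes $\int_0^Tu\,dt\le\tau$. Define
\[
a(t)=\gamma\int_0^t(1-u)y\,dr,\qquad b(t)=\gamma\int_0^tuy\,dr .
\]
From \eqref{eq:SIR}, $(\ln x)'=-\sigma_fa'-\sigma_sb'$ and $(x+y)'=-a'-b'$. Hence
$x=X(a,b)$ and $y=Y(a,b)$ for every control, where
\[
X(a,b)=x_0e^{-\sigma_fa-\sigma_sb},\qquad Y(a,b)=x_0+y_0-a-b-X(a,b).
\]
In particular
$\ln x-\sigma_f(x+y)=\ln x_0-\sigma_f(x_0+y_0)+(\sigma_f-\sigma_s)b$. As $b$ is
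constant after $T$,
\[
\ln x_\infty-\sigma_fx_\infty=\ln x_0-\sigma_f(x_0+y_0)+(\sigma_f-\sigma_s)\,b(T).
\]
The left side increases strictly with $x_\infty\in(0,1/\sigma_f]$. Therefore
\emph{maximising $x_\infty$ is the same as maximising $b(T)$}.

For $a,b\ge0$ the partial derivatives of $Y$ satisfy
\begin{equation}\label{eq:derivs}
Y_a=\sigma_fX-1,\qquad Y_{aa}=-\sigma_f^2X<0,\qquad Y_b=\sigma_sX-1<0 .
\end{equation}
So for $B\ge0$ the set $I_B=\{c\ge0:Y(c,B)>0\}$ is an interval. We put
$Z=\min\{Y,K\}$ and, for $c\in I_B$,
\[
P(c)=\int_0^c\frac{d\alpha}{Z(\alpha,0)},\qquad
Q(c,B)=\int_0^B\frac{d\beta}{Z(c,\beta)} .
\]
The denominators are positive, since \eqref{eq:derivs} gives
$Y(c,\beta)\ge Y(c,B)$ and $Y(\alpha,0)\ge\min\{y_0,Y(c,0)\}$.

\medskip\noindent\textbf{Candidate controls.}
If the solution with $\sigma\equiv\sigma_f$ satisfies $y\le K$ on $[0,T]$, set
$t_b=t_m=T$. Otherwise let $t_b\in(0,T)$ be the first time at which it reaches
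$K$. In that case $x_b=x(t_b)>1/\sigma_f$, and we set
\[
t_m=\min\Big\{T,\ t_b+\frac{x_b-1/\sigma_f}{\gamma K}\Big\}.
\]
On $[0,t_m]$ define
\[
\bar\sigma(t)=\sigma_f\quad\text{for }t\le t_b,\qquad
\bar\sigma(t)=\frac1{x_b-\gamma K(t-t_b)}\quad\text{for }t_b<t\le t_m,
\]
and mark the associated functions with a bar. On $(t_b,t_m]$ we have $\bar y=K$
and $\bar\sigma=1/\bar x$. If $t_m<T$, then $\bar x(t_m)=1/\sigma_f$. Since
$\sigma_s<\bar\sigma\le\sigma_f$, the function $\bar a$ is strictly increasing. The
function $\bar b$ vanishes on $[0,t_b]$ and is strictly increasing on $[t_b,t_m]$.

For $0\le t\le t_m$ and $0\le\mu\le T-t$ let
\[
\sigma[t,\mu](r)=
\begin{cases}
\bar\sigma(r)&\text{for }0\le r\le t,\\
\sigma_s&\text{for }t<r\le t+\mu,\\
\sigma_f&\text{for }t+\mu<r\le T.
\end{cases}
\]
This control has $\int_0^Tu\,dr=\tau-F(t)+\mu$, where
$F(t)=\tau-\int_0^t\bar u\,dr$ is the budget left at time $t$. Explicitly,
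$F=\tau$ on $[0,t_b]$ and
\[
F(t)=\tau-\frac1{\sigma_f-\sigma_s}\Big[\sigma_f(t-t_b)
+\frac1{\gamma K}\ln\Big(1-\frac{\gamma K(t-t_b)}{x_b}\Big)\Big]
\qquad\text{for }t_b<t\le t_m .
\]
As $0<\bar u<1$ on $(t_b,t_m)$, $F$ decreases strictly on $[t_b,t_m]$ and $t+F(t)$
increases strictly on $[0,t_m]$.

\begin{lemma}\label{le:feasible}
An admissible control exists if and only if $F(t_m)\ge0$.
\end{lemma}

\begin{proof}
If $F(t_m)\ge0$, then $\sigma[t_m,0]$ is admissible. Conversely, let $\sigma$ be
admissible. We may assume $t_b<T$, since otherwise $F\equiv\tau$. Put
$v(t)=\int_0^t\sigma\,dr$ and $\xi=a+(\sigma_s/\sigma_f)b$. Then $x=X(\xi,0)$ and
$\xi\le a+b$, so $y\le Z(\xi,0)$. Since $\sigma_f\xi'=\gamma\sigma y$, it follows
that $P(\xi)\le\gamma v/\sigma_f$.

The function $P$ is an increasing bijection from $I_0$ to $[0,\infty)$, because
$Z(\cdot,0)$ is Lipschitz and vanishes at the right end of $I_0$. Thus $x\ge h(v)$,
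where $h(v)=X(P^{-1}(\gamma v/\sigma_f),0)>0$, and \eqref{eq:SIR} gives
\[
\int_0^{v(t_m)}h(s)\,ds\le\int_0^{t_m}\sigma x\,dt
=t_m+\frac1\gamma\ln\frac{y(t_m)}{y_0}\le t_m+\frac1\gamma\ln\frac K{y_0}.
\]
For $\bar\sigma$ both inequalities are equalities, since $\bar y=Z(\bar\xi,0)$ and
$\bar y(t_m)=K$. Hence $v(t_m)\le\bar v(t_m)$, and so
$\int_0^{t_m}\bar u\,dt\le\int_0^{t_m}u\,dt\le\tau$.
\end{proof}

From now on we assume $F(t_m)\ge0$. The longest strict quarantine that can start
at time $t\in[0,t_m]$ has length
\[
G(t)=\min\{F(t),\,T-t\}\ge0,
\]
and $G(t)>0$ for $t<t_m$. With $(x,y)$ the state of $\sigma[t,G(t)]$, define the
continuous functions
\begin{equation}\label{eq:w}
w(t)=\int_t^{t+G(t)}\frac{\sigma_fx(r)-1}{y(r)}\,dr,\qquad
\Omega(t)=\gamma\,\bar y(t)\,w(t).
\end{equation}
Note that $\Omega(t_m)\le0$, because $t_m=T$ or $\bar x(t_m)=1/\sigma_f$.

\section{Sufficient conditions for an optimal control}\label{se:sufficient}

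We first bound from below the time that a control spends outside and under
quarantine.

\begin{lemma}\label{le:compare}
For every control with $y\le K$ on $[0,T]$ there is $c\in I_{b(T)}$ such that
\begin{equation}\label{eq:compare}
\gamma\int_0^T(1-u)\,dr\ge P(c),\qquad \gamma\int_0^Tu\,dr\ge Q(c,b(T)).
\end{equation}
If the second inequality is an equality, then $\sigma=\sigma[t,\mu]$ for some
$t,\mu$ with $\bar a(t)=c$.
\end{lemma}

\begin{proof}
Let $\theta$ be the first time in $[0,T]$ at which $x\le1/\sigma_f$, with
$\theta=T$ if there is none. Let $c=a(\theta)$ and $r\in[0,T]$.
\begin{itemize}
\item If $a(r)<c$, then $r<\theta$ and $b(r)\le b(\theta)$. So
$X(\alpha,b(r))>x(\theta)\ge1/\sigma_f$ for $\alpha<c$.
\item If $a(r)>c$, then $r>\theta$ and $b(r)\ge b(\theta)$. So
$X(\alpha,b(r))<x(\theta)\le1/\sigma_f$ for $\alpha>c$.
\end{itemize}
By \eqref{eq:derivs}, in both cases $Y(\alpha,b(r))$ increases strictly as $\alpha$
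moves from $a(r)$ to $c$. Using also $Y_b<0$ and $y\le K$, we obtain
\begin{equation}\label{eq:pointwise}
y(r)\le Z(a(r),0),\qquad y(r)\le Z(c,b(r)),
\end{equation}
and the second inequality is strict unless $a(r)=c$ or $y(r)=K$. Taking $r=T$
shows that $c\in I_{b(T)}$. Now $\gamma(1-u)=a'/y\ge a'/Z(a,0)$ and
$\gamma u=b'/y\ge b'/Z(c,b)$. Integrating, and using $a(T)\ge c$, gives
\eqref{eq:compare}.

Suppose that the second inequality in \eqref{eq:compare} is an equality. Then
$u=0$ almost everywhere on $\{a\ne c,\ y<K\}$. The set $\{a=c\}$ is an interval
$[t,t+\mu]$, on which $a'=0$ and so $\sigma=\sigma_s$. On $(t+\mu,T]$ we have
$x<1/\sigma_f$, so $y$ decreases strictly, $y<K$ and $\sigma=\sigma_f$. On $[0,t)$ we
have $x>1/\sigma_f$. There, almost everywhere, $\sigma=\sigma_f$ and $y'>0$ on
$\{y<K\}$, while $y'=0$ and $\sigma=1/x$ on $\{y=K\}$. So $y$ is non-decreasing on
$[0,t]$: it follows the uncontrolled solution, and stays at $K$ if it reaches $K$.
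This means that $t\le t_m$ and $\sigma=\bar\sigma$ on $[0,t]$.
\end{proof}

Next we see how the second bound depends on $c$. For $c\in I_\beta$ put
\begin{equation}\label{eq:psi}
\psi(c,\beta)=\frac{Z(c,0)\,Y_a(c,\beta)}{Y(c,\beta)^2}\quad\text{if }Y(c,\beta)<K,
\qquad \psi(c,\beta)=0\quad\text{otherwise},
\end{equation}
and for $c\in I_B$ put $\Lambda(c,B)=\int_0^B\psi(c,\beta)\,d\beta$.

\begin{lemma}\label{le:monotone}
Let $B>0$. On $I_B$ we have $\partial_cQ(c,B)=-\Lambda(c,B)/Z(c,0)$. The function
$\Lambda(\cdot,B)$ is non-increasing on $I_B$, and strictly decreasing on every
subinterval where $Y(\cdot,B)<K$.
\end{lemma}

\begin{proof}
The function $1/Z$ is locally Lipschitz where $Y>0$, and for a given $c$ the
equation $Y(c,\beta)=K$ has at most one solution $\beta$. So we may differentiate
under the integral sign, which gives the formula. By Lemma~\ref{le:psi} in the
Supplement, $\psi(\cdot,\beta)$ is non-increasing, and strictly decreasing where
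$Y(\cdot,\beta)<K$. Integrate over $\beta\in(0,B]$, noting that if $Y(\cdot,B)<K$ on a
compact interval, then $Y(\cdot,\beta)<K$ there for all $\beta$ close to $B$.
\end{proof}

The candidate controls attain both bounds if the release phase is not counted.

\begin{lemma}\label{le:attain}
Let $t\in[0,t_m]$, $\mu=G(t)$ and $\sigma=\sigma[t,\mu]$. With $c=\bar a(t)$ and
$B=b(T)$,
\[
\gamma\int_0^{t+\mu}(1-u)\,dr=P(c),\qquad \gamma\int_0^{t+\mu}u\,dr=Q(c,B),\qquad
\Lambda(c,B)=\Omega(t).
\]
\end{lemma}

\begin{proof}
On $[0,t_b]$ we have $\bar y=Y(\bar a,0)\le K$, and on $(t_b,t_m]$ we have
$\bar y=K\le Y(\bar a,0)$. Thus $\bar y=Z(\bar a,0)$, and integrating
$\gamma(1-u)=a'/y$ gives the first identity.

The coordinate $b$ grows in two phases. On $(t_b,t)$, which is empty if $t\le t_b$,
we have $y=K=Y(c,\bar b(t))\le Y(c,b)$. On $(t,t+\mu]$ we have $y=Y(c,b)<K$. In both
phases $y=Z(c,b)$, and integrating $\gamma u=b'/y$ gives the second identity.
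Finally, $\psi(c,b)=0$ in the first phase, and
$\psi(c,b)\,b'=\gamma\bar y(t)(\sigma_fx-1)/y$ in the second. This gives the third
identity.
\end{proof}

We call $t\in[0,t_m]$ a \textbf{critical time} if there is $\lambda\in[0,1]$ such
that
\begin{subequations}
\begin{align}
&\lambda=0\ \text{ if }\ t+F(t)<T,\qquad \lambda=1\ \text{ if }\ t+F(t)>T,
\label{eq:slack}\\
&\Omega(t)=\lambda,\quad\text{or else}\quad t=0\ \text{ and }\ \Omega(0)\le\lambda .
\label{eq:stationary}
\end{align}
\end{subequations}

\begin{lemma}\label{le:verify}
If $t$ is a critical time, then $\sigma^*=\sigma[t,G(t)]$ is the unique optimal
control. There is at most one critical time.
\end{lemma}

\begin{proof}
Put $\mu=G(t)$, $c^*=\bar a(t)$ and $B=b^*(T)$. By \eqref{eq:slack},
\begin{equation}\label{eq:slack2}
t+\mu=T\ \text{ if }\lambda>0,\qquad \int_0^{t+\mu}u^*\,dr=\tau\ \text{ if }\lambda<1 .
\end{equation}
We have $B>0$. This is clear if $\mu>0$. If $\mu=0$, then $t=t_m>0$ and
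$\lambda=\Omega(t)=0$, so it follows from \eqref{eq:slack2}.

\emph{Admissibility.} The budget is respected because $\mu\le F(t)$, and $y^*\le K$
on $[0,t+\mu]$. Suppose $t+\mu<T$. Then $\lambda=0$, so $w(t)\le0$. If $\mu>0$, this
gives $x^*(t+\mu)\le1/\sigma_f$ by \eqref{eq:w}. If $\mu=0$, the same holds because
$t=t_m<T$. So $y^*$ does not increase after $t+\mu$, and $\sigma^*$ is admissible.

\emph{Optimality.} For $c\in I_B$ let $\Phi(c)=\lambda P(c)+Q(c,B)$. By
Lemma~\ref{le:attain} and \eqref{eq:slack2},
\[
\Phi(c^*)=\gamma\lambda(t+\mu)+\gamma(1-\lambda)\int_0^{t+\mu}u^*\,dr
=\gamma\lambda T+\gamma(1-\lambda)\tau .
\]
By Lemma~\ref{le:monotone}, $Z(c,0)\,\Phi'(c)=\lambda-\Lambda(c,B)$ is non-decreasing
in $c$. Its value at $c^*$ is $\lambda-\Omega(t)$. So by \eqref{eq:stationary}, $\Phi$
is non-increasing to the left of $c^*$ and non-decreasing to the right.

Let $\sigma$ be any admissible control with $b(T)\ge B$, and take
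$c\in I_{b(T)}\subset I_B$ from Lemma~\ref{le:compare}. Since $\int_0^Tu\,dr\le\tau$,
\begin{equation}\label{eq:chain}
\Phi(c^*)\ \ge\ \gamma\lambda\int_0^T(1-u)\,dr+\gamma\int_0^Tu\,dr
\ \ge\ \lambda P(c)+Q(c,b(T))\ \ge\ \Phi(c)\ \ge\ \Phi(c^*).
\end{equation}
Equality therefore holds throughout. In particular $b(T)=B$, so $\sigma^*$ is
optimal.

\emph{Uniqueness.} Equality in \eqref{eq:chain} also gives $\Phi(c)=\Phi(c^*)$ and,
by Lemma~\ref{le:compare}, $\sigma=\sigma[t',\mu']$ with $\bar a(t')=c$. Suppose
$t'\ne t$, so that $c\neq c^*$. Between $c$ and $c^*$ the function $\Phi$ is constant,
so $\Lambda(\cdot,B)=\lambda$. By Lemma~\ref{le:monotone}, $Y(\cdot,B)\ge K$ on this
segment. At its ends this reads $y(t'+\mu')\ge K$ and $y^*(t+\mu)\ge K$, which forces
$\mu'=\mu=0$. But then $\bar b(t')=\bar b(t)=B>0$, contradicting $t'\ne t$. Hence
$t'=t$. Finally $\mu'=\mu$, because $b(T)$ increases strictly with the length of the
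strict quarantine.

If $t<t'\le t_m$, then $G(t)>0$, and just after time $t$ we have
$\sigma[t,G(t)]=\sigma_s<\bar\sigma=\sigma[t',G(t')]$. So $t$ and $t'$ cannot both be
critical.
\end{proof}

\section{Characterisation of the optimal control}\label{se:character}

It remains to exhibit a critical time. Let
\[
t_e=\max\{t\in[0,t_m]:\ t+F(t)\le T\},
\]
which is well defined because $F(0)=\tau<T$.

\begin{lemma}\label{le:cases}
There is exactly one critical time $t^*$, and it is found as follows.
\begin{itemize}
\item[(i)] If $\Omega(0)\le0$, then $t^*=0$.
\item[(ii)] If $\Omega(0)>0\ge\Omega(t_e)$, then $t^*$ is the only zero of $\Omega$
in $[0,t_e]$.
\item[(iii)] If $0<\Omega(t_e)\le1$, then $t^*=t_e$.
\item[(iv)] If $\Omega(t_e)>1$, then $t^*$ is the only solution of $\Omega=1$ in
$[t_e,t_m]$. Moreover $t_e<t^*<t_m$, and $\Omega>1$ on $[t_e,t^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
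The four cases are exhaustive. In (i), $0$ is critical with $\lambda=0$. In (ii),
$\Omega$ has a zero in $[0,t_e]$, and every such zero is critical with $\lambda=0$. In
(iii) and (iv) we have $t_e<t_m$, because $\Omega(t_m)\le0$, and so $t_e+F(t_e)=T$. In
(iii), $t_e$ is then critical with $\lambda=\Omega(t_e)$. In (iv), $\Omega$ takes the
value $1$ in $(t_e,t_m)$, and every such point is critical with $\lambda=1$. The
uniqueness statements follow from Lemma~\ref{le:verify}, and the last claim from
the continuity of $\Omega$.
\end{proof}

We first recover the solution of the unconstrained problem. It is due to
Balderrama et al.\ \cite[Theorem 2]{B22}, and is quoted in
\cite[Theorem II.1]{B24}. Let $w^0$ be the function $w$ for $K=1$, and let $y^f$ be
the infected fraction for $\sigma\equiv\sigma_f$.

\begin{theorem}\label{te:free}
Under \eqref{eq:hyp}, the unconstrained problem has a unique optimal control
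$\sigma^0$. It equals $\sigma_s$ on $(t^0,t^0+\mu^0]$ and $\sigma_f$ elsewhere, where
$\mu^0=\min\{\tau,T-t^0\}$ and $t^0$ is given as follows.
\begin{itemize}
\item[1.1.] If $w^0(0)\le0$, then $t^0=0$.
\item[1.2.] If $w^0(0)>0\ge w^0(T-\tau)$, then $t^0$ is the only zero of $w^0$ in
$[0,T-\tau]$.
\item[1.3.] If $0<w^0(T-\tau)\le1/(\gamma y^f(T-\tau))$, then $t^0=T-\tau$.
\item[1.4.] If $w^0(T-\tau)>1/(\gamma y^f(T-\tau))$, then $t^0$ is the only solution
of $w^0=1/(\gamma y^f)$ in $[T-\tau,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
For $K=1$ we have $t_b=t_m=T$, $\bar y=y^f$, $F\equiv\tau$ and $t_e=T-\tau$. Apply
Lemmas~\ref{le:verify} and~\ref{le:cases}.
\end{proof}

We return to a general $K$. Let $y^0$ be the infected fraction for $\sigma^0$, let
$w_b$ be the restriction of $w$ to $[t_b,t_m]$, and let $t_c=\max\{t_b,t_e\}$.

\begin{theorem}\label{te:main}
Assume \eqref{eq:hyp}, and assume that an admissible control exists or,
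equivalently, that $F(t_m)\ge0$. Then there is a unique optimal control, namely
\[
\sigma^*(t)=
\begin{cases}
\sigma_f&\text{for }0\le t\le t_1^*,\\
1/x^*(t)&\text{for }t_1^*<t\le t_2^*,\\
\sigma_s&\text{for }t_2^*<t\le t_2^*+\mu^*,\\
\sigma_f&\text{for }t_2^*+\mu^*<t\le T,
\end{cases}
\]
with the following switching times.

\smallskip\noindent\textbf{Case 1:} If $y^0\le K$ on $[0,T]$, then
$t_1^*=t_2^*=t^0$ and $\mu^*=\mu^0$, so that $\sigma^*=\sigma^0$.

\smallskip\noindent\textbf{Case 2:} If $\max_{[0,T]}y^0>K$, then $t_1^*=t_b$, which
is the first time at which $y^0=K$. Moreover $\mu^*=G(t_2^*)$, and $t_2^*>t_1^*$ is
given as follows.
\begin{itemize}
\item[2.1.] If $w_b(t_c)\le0$, then $t_2^*$ is the only zero of $w_b$ in $(t_b,t_c]$.
\item[2.2.] If $0<w_b(t_c)\le1/(\gamma K)$, then $t_2^*=t_c$.
\item[2.3.] If $w_b(t_c)>1/(\gamma K)$, then $t_2^*$ is the only solution of
$w_b=1/(\gamma K)$ in $(t_c,t_m)$.
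\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:feasible}, \ref{le:verify} and~\ref{le:cases},
$\sigma^*=\sigma[t^*,G(t^*)]$ is the unique optimal control. In Case~1, $\sigma^0$ is
admissible and hence optimal, so $\sigma^*=\sigma^0$.

In Case~2, $\sigma^0$ is not admissible. On $[0,t_b]$ the functions $\bar\sigma$, $F$,
$G$ and $\Omega$ are those of the unconstrained problem, so the two problems have
the same critical times in $[0,t_b]$. If $t^*\le t_b$ or $t^0\le t_b$, it would follow
that $\sigma^*=\sigma^0$. Hence $t^*>t_b$ and $t^0>t_b$. So $y^0$ first reaches $K$ at
$t_b$, and $\sigma^*$ has the stated form with $t_1^*=t_b$ and $t_2^*=t^*$. Case (i) of
Lemma~\ref{le:cases} is excluded, and $\Omega=\gamma Kw_b$ on $[t_b,t_m]$.

If $t_e\ge t_b$, then $t_c=t_e$, and items 2.1--2.3 are cases (ii)--(iv) of that
lemma. If $t_e<t_b$, then $t_e<t_c=t_b<t^*$, which is possible only in case (iv). That
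case gives $\Omega(t_c)>1$ and the conclusion of item~2.3.
\end{proof}

\begin{remark}
Theorem~\ref{te:main} contains \cite[Theorem IV.1]{B24}. In Case~2, the objects
$t_b$, $t_m$, $t_c$, $F$, $G$ and $w_b$ are those of \cite{B24}. The time
$t_f=\max\{t\in[t_b,t_m]:F(t)\ge0\}$ used there equals $t_m$, by
Lemma~\ref{le:feasible}. That paper assumes that the constrained extremal has
$y^*(T)<K$, and $x^*>1/\sigma_f$ at its contact and exit points. These assumptions
presuppose an admissible control, which is all we need. Since $\sigma^*$ is piecewise
continuous, it is also the unique optimum in the class of piecewise continuous
controls considered there. Finally, item~2.1 is stated in \cite{B24} with the
interval $(t_b,t_c)$ and proved with $(t_b,t_c]$. The zero lies in the open interval
exactly when $w_b(t_c)<0$.
\end{remark}

\section{Summary and future work}\label{se:summary}

Under \eqref{eq:hyp}, and whenever the constraints can be met, we have derived the
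optimal strategy of \cite{B24} from the pointwise bounds \eqref{eq:pointwise} and
the monotonicity of $\psi$. The cap enters these only through the truncation
$Z=\min\{Y,K\}$, so the problems with and without it have the same proof. The chain
\eqref{eq:chain} gives existence and uniqueness of the optimal control together,
and uniqueness of the roots that define the switching times follows. The weight
$\lambda$ explains the three items of Case~2. It is $0$ when only the budget limits
the strict quarantine, $1$ when only the horizon does, and it may lie in between
when both do.

The inequality $Y_b<0$ and the estimate in the Supplement use $\sigma_s<1$. With a
weaker quarantine the prevalence may keep growing under it, and it may be
necessary to act before the cap is reached. We have not treated that situation,
and it would be interesting to know whether the comparison extends to it.

\section{Supplement}

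The following lemma concerns only the explicit functions $X$, $Y$ and $Z$.

\begin{lemma}\label{le:psi}
For $\beta>0$, the function $\psi(\cdot,\beta)$ in \eqref{eq:psi} is non-increasing on
$I_\beta$, and strictly decreasing on every subinterval where $Y(\cdot,\beta)<K$.
\end{lemma}

\begin{proof}
By the concavity of $Y(\cdot,\beta)$, the set $\{c\geq 0:Y(c,\beta)\ge K\}$ is an
interval. If it is not empty, $\psi(\cdot,\beta)$ is positive to its left, zero on it
and negative to its right. Outside it, $\psi(\cdot,\beta)$ is continuous, and is
differentiable except possibly at the points where $Y(c,0)=K$, of which there are at
most two. So it suffices to prove that $\partial_c\psi<0$ when $0<Y(c,\beta)<K$ and
$Y(c,0)\ne K$.

Write $X,Y$ for the values at $(c,\beta)$ and $\hat X,\hat Y$ for the values at
$(c,0)$. Put $p=\sigma_fX-1$ and $\delta=\hat X-X$. If $\hat Y>K$, then $\psi=Kp/Y^2$
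and
\[
Y^2\,\partial_c\psi=-K\big(\sigma_f^2X+2p^2/Y\big)<0 .
\]
If $\hat Y<K$, then $\psi=\hat Yp/Y^2$. Using $\hat Y\ge Y$ and then
$\sigma_f\delta p-p^2\le\sigma_f^2\delta^2/4$, we get
\[
Y^2\,\partial_c\psi=(p+\sigma_f\delta)p-\sigma_f^2X\hat Y-2p^2\,\frac{\hat Y}{Y}
\ \le\ \sigma_f^2X\Big(\frac{\delta^2}{4X}-\hat Y\Big).
\]
Let $s=\sigma_s\beta$, so that $X=\hat Xe^{-s}$. Since $Y>0$ we have $\beta<1$, and so
$0\le s<1$. Also $\beta\ge\hat Xs$. Therefore
\[
\frac{\delta^2}{4X}=\hat X\,\frac{e^s-2+e^{-s}}4,\qquad
\hat Y=Y+\beta-\delta>\hat X\,(s-1+e^{-s}).
\]
The difference $(s-1+e^{-s})-(e^s-2+e^{-s})/4$ vanishes at $s=0$, and its derivative
$(1-e^{-s})(3-e^s)/4$ is non-negative on $[0,1]$. Hence $\hat Y>\delta^2/(4X)$ and
$\partial_c\psi<0$.
\end{proof}

\end{document}
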